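# Sharp privacy thresholds for noise-free collaborative inference in the Cox proportional hazards model

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicenter survival studies often exchange exact summary statistics in place of patient records. Summaries indexed by risk sets can reveal individuals, and polynomial sieve summaries have been proposed as a safer alternative because their dimension is much smaller. We determine how much protection they give. Consider a site with $n$ patients that transmits its updated estimate and information matrix under a Bernstein sieve of degree $p$. Under density and stability conditions, the privacy of a patient observed at time $t\in[0,1]$ is governed by
$$m(t)=n\left\{\sqrt{t(1-t)}/p+1/p^2\right\}.$$
Against an attacker who does not know the site's other records, the exact summary is $(\varepsilon,\delta)$-private for that patient with $\delta\le C\exp\{-c\varepsilon^2m(t)\}$. This holds for all $n$ and $p$, with no logarithmic loss. Where $m(t)$ is small, an explicit attack recovers the risk-set sums that the summary was designed to conceal. All patients are therefore protected asymptotically if and only if $p=o(\sqrt n)$. Beyond this threshold, the number of complete records that can be reconstructed has exact order $\min(p^2/n,n)$. A change of time scale in the basis moves the threshold from $\sqrt n$ to $n$, and no sieve of the same dimension does better.

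## 1 Introduction

Clinical centers that cannot pool their records can still fit a joint proportional hazards model (Cox, 1972) by exchanging aggregate statistics. These aggregates are usually sent without added noise, on the understanding that they say little about any one patient. For partial likelihood methods such as those of Lu et al. (2015) and R. Duan et al. (2020), this understanding can fail. They share sums over risk sets, and the difference of two consecutive sums may be the contribution of a single person (Brink et al., 2022).

Hu, Shi and Song (2024) proposed the Collaborative Operation of Linked Survival Analysis (COLSA) to avoid this problem. It models the log baseline hazard by a Bernstein polynomial and passes an estimate and its information matrix from site to site, using the renewable updates of Luo and Song (2020). Their argument for privacy is that these summaries have far fewer entries than the risk-set sums. No privacy guarantee is proved, and their efficiency theory requires the degree to grow with the total sample size. This leaves open whether the summaries protect patients, and how large the degree may be at a site of given size.

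Existing privacy theory does not answer these questions. Hung and Yu (2025) obtain near-optimal rates for federated Cox regression with deliberately added noise. Recent limits on reconstruction also concern noisy releases (Cairney-Leeming et al., 2026), including noisy polynomial moments (Zhang et al., 2026). The appropriate notion for an exact release is noiseless, or distributional, privacy, in which the unknown records of other patients take the place of noise (Y. Duan, 2009; Bhaskar et al., 2011; Bassily et al., 2013; Grining and Klonowski, 2017). The guarantees of this kind known to us treat such statistics as counts, histograms, linear queries and sums of fixed dimension. A Cox sieve summary differs in three ways. Its dimension grows, each patient's contribution lies on a surface of fixed dimension, and all contributions are evaluated at an estimate computed from the same data.

We prove matching privacy and disclosure bounds for this summary. Polynomials of degree $p$ resolve intervals of length about $1/p$ in the middle of follow-up, but about $1/p^2$ at its ends. A patient is protected when many others are expected within one such interval. When few are expected, risk-set differencing works again. Disclosure thus begins at $p\asymp\sqrt n$, when the summary has only $O(\sqrt n)$ linearly independent entries. Patients in the middle of follow-up remain protected as long as $p=o(n)$.

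The same scales are familiar from the stability of polynomial sampling (Coppersmith and Rivlin, 1992; Rakhmanov, 2007; Cohen, Davenport and Leviatan, 2013). Our main task is to turn them into a bound on privacy loss. We move one patient's record and simultaneously move the other records, so that the summary stays exactly constant and volume is almost preserved. Compensating variations of this kind come from Malliavin calculus (Bismut, 1981). Our sampling inequality combines the method of Kovrijkine (2001) with the small-ball argument of Koltchinskii and Mendelson (2015). We also use the mixture decomposition of Balle et al. (2019) and the idea of blending into a crowd (Gehrke et al., 2012).

Section 2 describes the summary, the privacy criteria, the attack and the modified basis. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Methodology

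### 2.1 Problem set-up and the site summary

Scale the follow-up period to $[0,1]$. A site holds $n$ independent records $O_i=(Y_i,\Delta_i,X_i)$ with common law $P$, where $Y_i$ is the observed time and $\Delta_i$ is the failure indicator. The covariate vector is $X=(W,V)$. Its categorical part $W$ takes finitely many values, and its continuous part $V$ lies in $[0,1]^d$. Either part may be absent.

Let $B(t)$ be the vector of Bernstein basis polynomials of degree $p\ge1$. Write $\zeta=(\beta,\gamma)$, $g=\gamma^{\mathsf T}B$ and $Z_i(t)=(X_i^{\mathsf T},B(t)^{\mathsf T})^{\mathsf T}$. Under the working hazard $\exp\{\beta^{\mathsf T}X+g(t)\}$, the site's score and information are
$$
U(\zeta)=\sum_{i=1}^n\Big\{\Delta_iZ_i(Y_i)-\int_0^{Y_i}Z_i(t)e^{\beta^{\mathsf T}X_i+g(t)}dt\Big\},
$$
$$
H(\zeta)=-\frac{\partial U}{\partial\zeta^{\mathsf T}}=\sum_{i=1}^n\int_0^{Y_i}Z_i(t)Z_i(t)^{\mathsf T}e^{\beta^{\mathsf T}X_i+g(t)}dt .
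$$
The site receives an estimate $\zeta_-$ and a positive semidefinite matrix $H_-$, with $H_-=0$ at the first site. It solves
$$U(\tilde\zeta)+H_-(\zeta_--\tilde\zeta)=0\tag{1}$$
and transmits
$$\mathcal T=\big(\tilde\zeta,\ H_-+H(\tilde\zeta)\big).$$
If (1) has no root at which $H_-+H$ is positive definite, the site transmits a failure symbol. By concavity of the log-likelihood, such a root is unique, and it always exists when $H_-$ is positive definite.

Hu et al. also transmit the sum of outer products of individual scores, called the variability matrix. Under their model it estimates the same information as $H$, and it plays no part in (1). Our guarantees concern $\mathcal T$ without this matrix. Our attacks apply whether or not it is sent.

### 2.2 Privacy without added noise

The attacker knows $P$, the summary $\mathcal T$, and all data from the other sites, which are independent of this site's data. We may therefore treat $(\zeta_-,H_-)$ as fixed. Later summaries tell the attacker nothing further.

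Let $Q$ be the law of $\mathcal T$. Let $Q_o$ be its law when one record is fixed at $o$ and the other $n-1$ are drawn from $P$. The record $o$ is *$(\varepsilon,\delta)$-protected* if, for every measurable set $A$,
$$Q_o(A)\le e^\varepsilon Q(A)+\delta,\qquad Q(A)\le e^\varepsilon Q_o(A)+\delta .\tag{2}$$
If $o$ and $o'$ are both protected, then $Q_o(A)\le e^{2\varepsilon}Q_{o'}(A)+(1+e^\varepsilon)\delta$, which is the usual form of noiseless privacy.

We also count reconstructed records, in the spirit of the singling-out criterion of Cohen and Nissim (2020). An *$\eta$-box* consists of all records with

- a specified failure indicator,
- a time in a specified subinterval of $[0,1)$ of length $\eta/n$, and
- covariates within distance $\eta$ of a specified vector.

After seeing $\mathcal T$, the attacker announces finitely many disjoint $\eta$-boxes. The attacker gains one point for each box containing a patient and loses one for each empty box. Let $\mathcal N_\eta$ be the supremum of the expected score over all attackers. For small $\eta$, blind guessing cannot achieve a positive expected score.

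### 2.3 Recovering risk sets from Bernstein summaries

Define
$$\rho(t)=\frac{\sqrt{t(1-t)}}{p}+\frac1{p^2},\qquad m(t)=n\rho(t).$$
Lemma 3 in Appendix A gives an explicit nonnegative polynomial $K_t$, of degree at most $p-1$, that is concentrated within distance about $\rho(t)$ of $t$. Consider the risk-set sums
$$S(t)=\big(S_*(t),S_0(t),S_1(t)\big)=\sum_{i:\,Y_i\ge t}\big(\Delta_i,\ e^{\tilde\beta^{\mathsf T}X_i},\ X_ie^{\tilde\beta^{\mathsf T}X_i}\big).$$

For every polynomial $q$ of degree at most $p$, the matrix $H(\tilde\zeta)$ determines $\int_0^1 qe^{\tilde g}S_0$ and $\int_0^1 qe^{\tilde g}S_1$. Equation (1) determines $U(\tilde\zeta)$, and hence also $\sum_i\Delta_iq(Y_i)$. The attacker can therefore compute
$$
\hat S_*(t)=\sum_{i=1}^n\Delta_i\frac{\int_0^{Y_i}K_t}{\int_0^1K_t},\qquad
\hat S_j(t)=\frac{\int_0^1K_te^{\tilde g}S_j}{\int_0^1K_te^{\tilde g}}\quad(j=0,1).\tag{3}
$$
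Across an interval containing exactly one observed time, the decrease in $S_*$ is that patient's failure indicator. The ratio of the decreases in $S_1$ and $S_0$ is the patient's covariate vector. The attack applies these operations to $\hat S$.

### 2.4 A time-transformed basis

The uneven resolution can be removed by replacing $B(t)$ with $B\{\sin^2(\pi t/2)\}$ in Section 2.1. The new basis spans $1,\cos(\pi t),\dots,\cos(p\pi t)$, so we call it the *cosine sieve*. The updating equation and the size of the summary are unchanged.

## 3 Finite- and Large-sample Properties

Put $|\zeta|_\infty=\max\{|\beta|,\sup_{[0,1]}|g|\}$ and $\|\zeta\|^2=|\beta|^2+\int_0^1g^2$. Fix $M>1$, and let $\mathcal B$ be the set of summaries, other than the failure symbol, with $|\tilde\zeta|_\infty\le M$.

**Assumption 1 (Population).**

(a) $P$ is at least $c_0>0$ times the product of Lebesgue measure in $(Y,V)$ and counting measure in $(\Delta,W)$.

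(b) $Y$ has a density bounded by $C_0$ on $[0,1)$, and $P(Y=1,\Delta=1)=0$.

This holds in a Cox model whose failure and censoring hazards are bounded above and away from zero, and whose covariate density is bounded away from zero. Administrative censoring at time 1 is allowed. We require neither smoothness nor correctness of the Cox model.

**Assumption 2 (Incoming summary).** $|\zeta_-|_\infty\le M-1$, and $\zeta^{\mathsf T}H_-\zeta\ge N_0\|\zeta\|^2$ for all $\zeta$, where $N_0\ge C_1p(n+p)$ for a sufficiently large constant $C_1$.

Here $N_0$ plays the role of the sample size accumulated at earlier sites. Assumption 2 serves only to ensure that the update exists and lies in $\mathcal B$ with high probability.

Throughout, $c$ and $C$ are positive constants that depend only on $c_0$, $C_0$, $M$ and the covariate space. They never depend on $n$, $p$ or the record. We write $\asymp$ for equality up to such constants.

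**Theorem 1 (Protection).** *Suppose Assumption 1(a) holds. For all $n,p\ge1$, every incoming summary, every record $o$ with observed time $y$, and every $\varepsilon\in(0,1]$, inequalities (2) hold for all measurable $A\subset\mathcal B$ with*
$$\delta=C\exp\{-c\,\varepsilon^2m(y)\}.$$
*For these sets, also $|Q_o(A)-Q(A)|\le C\,m(y)^{-1/2}$. Under Assumptions 1 and 2, the same conclusions hold for all measurable $A$.*

This guarantee has the same form as the one obtained by adding Gaussian noise of variance proportional to $m(y)$ to a single count. It remains valid when $p$ is so large that other patients at the same site are exposed.

**Theorem 2 (Disclosure).** *Suppose Assumption 1 holds.*

*(a) For $0\le t\le1/2$, the estimator (3) satisfies*
$$E\big[\,|\hat S(t)-S(t)|\,1\{\mathcal T\in\mathcal B\}\big]\le C\,m(t).$$

*(b) If $H_-$ is positive definite and $o$ is a failure at time $y$, then*
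$$\|Q_o-Q\|_{\rm TV}\ge\max\big[c\{1+m(y)\}^{-1/2},\ 1-C\,m(y)\big].$$

The sums in part (a) are not normalized. When $m(t)$ is small, the error is therefore smaller than one patient's contribution.

Under Assumptions 1 and 2, Theorems 1 and 2 give $\|Q_o-Q\|_{\rm TV}\asymp\min\{1,m(y)^{-1/2}\}$ for every failure record. Since the minimum of $m$ is $n/p^2$,
$$\sup_o\|Q_o-Q\|_{\rm TV}\asymp\min(1,\ p/\sqrt n).\tag{4}$$
The left side tends to zero if and only if $p=o(\sqrt n)$. It tends to one if $p/\sqrt n\to\infty$.

**Theorem 3 (Number of reconstructed records).** *Fix $0<\eta\le1/(6C_0)$. Suppose Assumptions 1 and 2 hold, with $C_1$ allowed to depend on $\eta$. Then*
$$\mathcal N_\eta\le \min\big\{C(p^2/n)e^{-cn/p^2},\ n\big\}.$$
*There are also constants $c_\eta,C_\eta>0$ such that, whenever $\min(p^2/n,n)\ge C_\eta$, differencing (3) achieves*
$$\mathcal N_\eta\ge c_\eta\min(p^2/n,\ n).$$

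**Theorem 4 (An optimally private sieve).** *Suppose Assumption 1 holds.*

*(a) For the cosine sieve, Theorem 1 holds with $m(y)$ replaced by $n/p$ for every record. Under Assumption 2, $\mathcal N_\eta\le Cne^{-cn/p}$ for $\eta\le1/(6C_0)$.*

*(b) Replace $B$ by a basis of any $(p+1)$-dimensional space of continuous functions that contains the constants. If $H_-$ is positive definite, then*
$$\sup_o\|Q_o-Q\|_{\rm TV}\ge c\min\{1,\ \sqrt{p/n}\}.$$

The cosine sieve thus improves the rate $p/\sqrt n$ in (4) to $\sqrt{p/n}$, which is the best possible order.

## 4 Discussion

The privacy claim of Hu et al. is justified for the summary $\mathcal T$ when $p^2$ is small relative to the local sample size, and it fails when $p^2$ is large. The distinction matters because the degree is chosen for the whole network. If $p\asymp N^\nu$ for total sample size $N$, then under our assumptions a site with $1\ll n\ll N^{2\nu}$ discloses a diverging number of records. A site with $1\ll n\le N^\nu$ discloses a fixed fraction of its records. The attack needs only that site's incoming and outgoing summaries.

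The cosine sieve is a simple remedy. By Jackson's theorem it approximates a Lipschitz log hazard with uniform error $O(1/p)$, which is within the $O(p^{-1/2})$ bound invoked by Hu et al. For very smooth hazards, ordinary polynomials can approximate better. We have not studied estimation efficiency here.

The guarantees have several limitations. They are distributional and do not imply worst-case differential privacy. If the attacker knows some records at the site, the proof of the first part of Theorem 1 applies with those records held fixed and $n$ counting the remainder. Assumption 1(a) excludes times recorded on a fixed grid. The constants depend on the covariate space and are not intended for numerical calibration. Finally, the upper bounds cover one release per site and exclude the variability matrix. Whether that matrix lowers the threshold below $\sqrt n$ remains open.

## Appendix A. Polynomial and probability tools

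We use five standard results. The first three are the inequalities of Bernstein, Chebyshev and Remez (Borwein and Erdélyi, 1995).

**(T1)** A trigonometric polynomial $f$ of degree $k$ satisfies $\sup|f^{(j)}|\le k^j\sup|f|$.

**(T2)** A polynomial of degree $k$ that is bounded by 1 on $[-\cos\alpha,\cos\alpha]$, with $0<\alpha<\pi/2$, is bounded by $(\sec\alpha+\tan\alpha)^k$ on $[-1,1]$.

**(T3)** If $f$ is a polynomial of degree at most $k$ and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|f|\le(4|I|/|E|)^k\sup_E|f|$.

**(T4)** Suppose independent centered vectors in a Hilbert space have norms at most $b$, and their expected squared norms sum to at most $v$. Then the norm of their sum exceeds $u$ with probability at most $2\exp\{-u^2/(2v+2bu/3)\}$ (Pinelis, 1994).

**(T5)** Take $N$ independent identically distributed points and a class of sets of VC dimension $\nu$. The largest difference between empirical and true probabilities exceeds $C\sqrt{\nu/N}+u$ with probability at most $e^{-2Nu^2}$. This follows from Theorem 8.3.23 of Vershynin (2018) and the bounded differences inequality.

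Introduce the coordinate $x\in[0,\pi p]$ by
$$t=\tau(x)=\sin^2\{x/(2p)\}.$$
Let $\mathcal P_k$ denote the polynomials of degree at most $k$ in $t$. As functions of $x$, these are exactly the even trigonometric polynomials of degree at most $k$ in $x/p$. Derivatives of such functions are taken in $x$ unless indicated otherwise.

Fix $y=\tau(x_0)$ and put
$$\rho=\rho(y),\qquad a=1+\min(x_0,\pi p-x_0),\qquad\langle x\rangle=1+|x-x_0|,$$
$$J=[a/16,\ \pi p-a/16],\qquad J'=[a/32,\ \pi p-a/32].$$
We have $\tau'(x)=\sin(x/p)/(2p)$ and $\rho=\tau'(x_0)+p^{-2}$. Hence $a/(\pi p^2)\le\rho\le a/p^2$, and
$$\tau'(x)\le\rho\langle x\rangle,\qquad \tau'\ge\rho/101\ \text{ on }J',\qquad|\tau^{(j)}|\le\rho\quad(j\ge2).\tag{5}$$
Let $I_0=[x_0+1/2,x_0+1]$ if $x_0\le\pi p/2$, and $I_0=[x_0-1,x_0-1/2]$ otherwise. Then $I_0\subset J$ and $|J|\ge2p$.

**Lemma 1.** *For each $\xi\in[0,\pi p]$ there is a nonnegative $\psi_\xi\in\mathcal P_{p-1}$ such that $\psi_\xi(x)\ge1$ when $|x-\xi|\le2$, and $|\psi_\xi^{(j)}(x)|\le C_j(1+|x-\xi|)^{-2}$ on $[0,\pi p]$ for all $j\ge0$.*

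*Proof.* Let $\phi_k(\theta)=[\sin(k\theta/2)/\{k\sin(\theta/2)\}]^2$, a trigonometric polynomial of degree $k-1$. Take
$$\psi_\xi(x)=2\phi_p\{(x-\xi)/p\}+2\phi_p\{(x+\xi)/p\},$$
which is even in $x$. For $|u|\le2$ we have $\phi_p(u/p)\ge\sin^2 1>1/2$. For $|u|\le\pi p$, the $j$th derivative of $\phi_p(u/p)$ is at most $C_j(1+|u|)^{-2}$ in modulus. This follows from (T1) when $|u|\le1$ and from the formula otherwise. Finally, the distance from $x+\xi$ to $2\pi p\mathbb Z$ is at least $|x-\xi|$. ∎

The next multiplier lets us ignore the ends of follow-up, where there may be too few patients to control a polynomial.

**Lemma 2.** *There is a polynomial $\omega$ of degree at most $Cp$ with the following properties on $[0,\pi p]$. It satisfies $0\le\omega\le1$, and $\omega(x)\ge1/2$ when $|x-x_0|\le2$. For every $f\in\mathcal P_{7p}$, the maximum of $|\omega f|$ is attained within distance 1 of $J$.*

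*Proof.* If $a<6$, take $\omega=1$. Otherwise put $k=\lceil80p/a\rceil$ and $l=\lceil7a\rceil+2$, so that $kl\le Cp$.

On $[-\pi,\pi]$ we have $\phi_k(\theta)\le\{\pi/(k\theta)\}^2$, and $\phi_k(\theta)\ge0.9$ for $|\theta|\le1/k$. The fraction of the integral of $\phi_k^l$ lying outside $|\theta|\le10/k$ is therefore at most $10\cdot9^{-l}\le e^{-7a}/8$. Note that $10/k\le a/(8p)$.

Normalize $\phi_k^l(x/p)$ to have integral one over a period. Let $\omega$ be its convolution with the indicator of $\{x:\operatorname{dist}(x,\pi p\mathbb Z)\ge a/4\}$. Then $\omega\in\mathcal P_{kl}$ and $0\le\omega\le1$. Moreover, $\omega\le e^{-7a}/8$ on $[0,\pi p]\setminus J$, and $\omega\ge1/2$ on $I=[a/2,\pi p-a/2]$. The interval $I$ contains $[x_0-2,x_0+2]$.

Suppose $\sup_I|f|=1$. Apply (T2) in the variable $\cos(x/p)$ with $\alpha=a/(2p)$. Since $a\ge6$ forces $p\ge4$, we have $\alpha<1$ and $\log(\sec\alpha+\tan\alpha)\le2\alpha$. Thus $|f|\le e^{7a}$ everywhere. It follows that $|\omega f|\le1/8$ outside $J$, whereas $\sup_I|\omega f|\ge1/2$. ∎

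**Lemma 3.** *For each $y\in[0,1]$ there is $K_y\in\mathcal P_{p-1}$ with $0\le K_y\le C$, $K_y(y)\ge1$ and*
$$\int_0^1K_y(t)\,dt\asymp\rho(y),\qquad\int_0^1(t-y)^2K_y(t)\,dt\le C\rho(y)^3 .$$

*Proof.* First consider $\psi_{x_0}^4$, which is at most $C\langle x\rangle^{-8}$. By (5), $dt\le\rho\langle x\rangle dx$ and $|t-y|\le\rho\langle x\rangle^2$. These give both upper bounds, and integration over $I_0$ gives the lower bound. To obtain degree at most $p-1$, carry out this construction with $\lceil p/4\rceil$ in place of $p$. This changes $\rho$ by a factor of at most 16. ∎

## Appendix B. Proof of Theorem 1

Fix a record $o$ with time $y$ and category $w$, and write $m=m(y)$. We may assume that $m$ exceeds a large constant, since the conclusions are otherwise trivial for large $C$.

Let $\mathcal C$ be the set of records with the same failure indicator and category as $o$, arbitrary continuous covariates, and time coordinate satisfying $|x-x_0|\le1$. By Assumption 1(a) and (5), $P(\mathcal C)\ge c\rho$. We first compare any two records in $\mathcal C$. We then compare a random record in $\mathcal C$ with a random record from $P$.

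### B.1 The records to be moved

Let $\Omega=\{0,1\}\times J'\times[0,1]^d$, regarded as a set of records $(\Delta,x,v)$ of category $w$. By (5), $P$ dominates $c_1\rho$ times Lebesgue measure on $\Omega$, where $c_1=c_0/101$. Each of the other $n-1$ records can therefore be generated in two stages. With probability $c_1\rho|\Omega|$ it is declared a *helper* and drawn uniformly from $\Omega$. Otherwise it is drawn from the normalized remainder of $P$.

Write $z=(z_i)$ for the helpers, with $z_i=(\Delta_i,x_i,v_i)$. Their expected number per unit volume is of order $m$. In Sections B.1–B.3, sums over $i$ run over helpers.

Let $b$ be the part of $\beta$ multiplying $V$. For a record of category $w$, its contribution to any entry of $U(\zeta)$ or $H(\zeta)$ has the form
$$f=\Delta\{f_*(t)+k^{\mathsf T}v\}+e^{b^{\mathsf T}v}\sum_{|\alpha|\le2}v^\alpha\int_0^tf_\alpha e^g,\qquad f_*,f_\alpha\in\mathcal P_{2p},\quad k\in\mathbb R^d.\tag{6}$$

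Let $\mathcal F$ be the vector space of tuples $F=(q_*,(q_\alpha),(k_l),(k_{l\alpha}))$, where $|\alpha|\le2$, $1\le l\le d$, the $q$'s belong to $\mathcal P_{2p}$ and the $k$'s are real. This space does not depend on $\zeta$. Define $L_F=(L_F^0,\dots,L_F^d)$ by
$$L_F^0=\Delta q_*(t)+e^{b^{\mathsf T}v+g(t)}\sum_\alpha v^\alpha q_\alpha(t),$$
$$L_F^l=\Delta k_l+e^{b^{\mathsf T}v}\sum_\alpha k_{l\alpha}v^\alpha+\frac{\partial}{\partial v_l}\Big\{e^{b^{\mathsf T}v}\sum_\alpha v^\alpha\rho^{-1}\int_y^tq_\alpha e^g\Big\}.$$
Splitting the integrals in (6) at $y$ shows that every such $f$ satisfies
$$(\rho\,\partial_tf,\ \nabla_vf)=L_F\quad\text{for some }F\in\mathcal F.\tag{7}$$

Choose two smooth functions with values in $[0,1]$, whose derivatives of each order are bounded independently of $n$, $p$ and $y$:

- $\chi(x)$ equals one on $J$ and vanishes near the ends of $J'$.
- $\chi_1(x,v)$ equals one on $I_0\times\mathcal V$, where $\mathcal V=[1/4,3/4]^d$. It vanishes when $|x-x_0|\ge2$ or $v$ is near the boundary of $[0,1]^d$.

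Set $\mu=\omega\psi_{x_0}^4$, and define
$$R_F=(\chi\mu L_F^0,\ \chi_1L_F^1,\dots,\chi_1L_F^d),\qquad
\langle F,F'\rangle_z=\frac1m\sum_iR_F(z_i)^{\mathsf T}R_{F'}(z_i),$$
$$D=\operatorname{diag}(\rho\chi\mu/\tau',\ \chi_1,\dots,\chi_1).$$
Write $\|F\|_z^2=\langle F,F\rangle_z$, and let $\partial^j$ stand for any derivative of order $j\ge0$ in $(x,v)$. Lemmas 1 and 2, (T1) and (5) give
$$|\partial^jD|\le C_j\langle x\rangle^{-8}\quad\text{on }\Omega.\tag{8}$$

### B.2 A sampling inequality

Requiring helpers in every unit interval of $J$ would cost a factor $\log p$. We avoid this by allowing gaps whose lengths grow slowly with distance from $x_0$.

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-Ce^{-cm}$ on which $\sum_i\langle x_i\rangle^{-2}\le Cm$ and the following holds. For every $\zeta$ with $|\zeta|_\infty\le M$, $\|\cdot\|_z$ is a norm on $\mathcal F$, and every $F\in\mathcal F$ satisfies*
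$$|\partial^jR_F|\le C_j\langle x\rangle\|F\|_z\ \text{ on }\Omega,\qquad|L_F|\le C\|F\|_z\ \text{ on }\mathcal C.\tag{9}$$

*Proof. Step 1: the event.* We will choose a large constant $C_*$ and then a small constant $\kappa\le1/2$. For each integer $k$ such that $x_0+k$ is within distance 2 of $J$, put
$$\ell_k=1+\kappa\log(1+|k|),\qquad j_k=\lceil C_*\ell_k\rceil.$$
Since $\ell_k\le2p\le|J|$, there is an interval $J_k\subset J$ of length $\ell_k$ containing the point of $J$ nearest to $x_0+k$.

Call a subset of $J_k\times\mathcal V$ *large* if it has at least a quarter of the volume and has the form $\{|f|\ge u\}$, where $f$ is a polynomial of degree less than $j_k$ in $x$ and at most two in $v$. Define large subsets of $I_0\times\mathcal V$ in the same way, with $f$ a quadratic in $v$ alone. Let $\mathcal E$ be the event that every large set contains at least $cm$ helpers with $\Delta=0$ and at least $cm$ with $\Delta=1$, and that $\sum_i\langle x_i\rangle^{-2}\le Cm$.

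Each set $\{|f|\ge u\}$ is a union of two nonnegativity sets from a linear space of dimension $O(j_k)$. These sets therefore form a class of VC dimension at most $C\ell_k$. The number of helpers of either status in $J_k\times\mathcal V$ is binomial with mean of order $m\ell_k$. For large $m$, a Chernoff bound and (T5) show that the requirement for this box fails with probability at most $Ce^{-cm\ell_k}$. Also for large $m$,
$$\sum_ke^{-cm\ell_k}=e^{-cm}\sum_k(1+|k|)^{-c\kappa m}\le Ce^{-cm}.$$
The box $I_0\times\mathcal V$ is treated in the same way, and the bound on $\sum_i\langle x_i\rangle^{-2}$ follows from (T4). Hence $\Pr(\mathcal E^c)\le Ce^{-cm}$.

We will also use the following fact. On at least half of $\mathcal V$, a quadratic in $v$ has modulus at least $c$ times the largest modulus of its coefficients. This follows by compactness, because a nonzero polynomial vanishes only on a null set.

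*Step 2: the polynomial components.* Work on $\mathcal E$. Fix $\xi\in[0,\pi p]$, and put $G_*=\psi_\xi\mu q_*$ and $G_\alpha=\psi_\xi\mu q_\alpha$. These have degree at most $\sigma p$ for an absolute constant $\sigma$. Let $\bar G$ be the largest of their supremum norms, and suppose $\bar G>0$.

Each of these functions is $\omega$ times an element of $\mathcal P_{7p}$. By Lemma 2, $\bar G$ is attained at a point $x^*$ within distance 1 of $J$. Choose $k$ with $|x^*-x_0-k|\le1/2$, and write $\ell=\ell_k$ and $j=j_k$. Then
$$J_k\subset I=[x^*-4\ell,\ x^*+4\ell].$$
Let $T_*$ and $T_\alpha$ be the Taylor polynomials of $G_*$ and $G_\alpha$ at $x^*$, of degree $j-1$ in $x$. By (T1), their errors on $I$ are at most
$$\bar G(4\sigma\ell)^j/j!\le\bar G(4e\sigma/C_*)^j.\tag{10}$$
By (T3), each Taylor polynomial has modulus at least $64^{-j}$ times its supremum norm on $I$, on at least half of $J_k$. Let $\bar T=\max_\alpha\sup_I|T_\alpha|$. We distinguish two cases, choosing first $c_2$ small and then $C_*$ large.

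Suppose $\bar T<c_264^{-j}\bar G$. Then $|T_*(x^*)|=\bar G$, so $|T_*|\ge64^{-j}\bar G$ on a large set. At helpers in this set with $\Delta=1$, the term $T_*$ dominates the other terms and the errors (10). Thus $|\psi_\xi\mu L_F^0|\ge64^{-j}\bar G/2$ at these helpers.

Suppose instead that $\bar T\ge c_264^{-j}\bar G$. By the fact about quadratics, $|\sum_\alpha v^\alpha T_\alpha(x)|\ge c\,64^{-2j}\bar G$ on a large set. At helpers in this set with $\Delta=0$, (10) gives $|\psi_\xi\mu L_F^0|\ge c\,64^{-2j}\bar G$.

In either case there are at least $cm$ such helpers, and $\chi=1$ at each. Therefore
$$\bar G\le C\,64^{2j}\,\|F\|_z\sup_{J_k}\psi_\xi .$$
Choose $\kappa$ so that $2C_*\kappa\log64\le1$. Then $64^{2j}\le C(1+|k|)$. For $x\in J_k$ we have $|x-x_0-k|\le3+|k|/2$, and so
$$1+|k|\le C\langle x\rangle\le C\langle\xi\rangle(1+|x-\xi|).$$
Lemma 1 now gives $\bar G\le C\langle\xi\rangle\|F\|_z$, which is also true if $\bar G=0$. By (T1), the derivatives of $G_*$ and $G_\alpha$ satisfy the same bound up to constants. Dividing by $\psi_\xi$, which is at least one near $\xi$, yields
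$$|(\mu q)^{(h)}(\xi)|\le C_h\langle\xi\rangle\|F\|_z\qquad(h\ge0)\tag{11}$$
for every polynomial component $q$ of $F$ and every $\xi\in[0,\pi p]$.

*Step 3: the scalar components.* When $|x-x_0|\le2$, we have $\mu\ge1/2$. By (T1), $g$ has bounded derivatives in $x$. Hence (5) and (11) show that, in this region, the last term of $L_F^l$ and its derivatives of each order are $O(\|F\|_z)$.

The helpers with $\Delta=0$ in a large subset of $I_0\times\mathcal V$ then give $\max_\alpha|k_{l\alpha}|\le C\|F\|_z$. Those with $\Delta=1$ give $|k_l|\le C\|F\|_z$. Together with (11), these bounds prove (9). They also show that $\|F\|_z=0$ implies $F=0$. ∎

We next control sums of smooth functions over the helpers. Let $\mathcal H$ be the Hilbert space of functions on $\Omega$ with
$$\|h\|_{\mathcal H}^2=\sum\int_\Omega\langle x\rangle^2|\partial^jh|^2,$$
where the sum runs over all derivatives of order at most $d+1$. By Sobolev embedding on unit boxes, evaluation at $(\Delta,x,v)$ is a functional of norm at most $C\langle x\rangle^{-1}$.

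Assign to each helper its evaluation functional, and to each other record the zero functional. Let $\Xi$ be the norm of the centered sum. The expected squared norms sum to at most $Cm$, so (T4) gives
$$E\Xi\le C\sqrt m,\qquad\Pr(\Xi>um)\le2e^{-cu^2m}\quad(0<u\le1).\tag{12}$$
Since helpers are uniform on $\Omega$,
$$\Big|\sum_ih(z_i)\Big|\le\Xi\,\|h\|_{\mathcal H}\quad\text{for all $h\in\mathcal H$ with }\int_\Omega h=0.\tag{13}$$

### B.3 A motion that preserves the summary

Take $o_0,o_1\in\mathcal C$. Join them by the path $o_s$, $0\le s\le1$, that is linear in $(t,v)$, with velocity $(\dot t,\dot v)$. By (5), $|\dot t|\le C\rho$. For a fixed $\zeta$, define the linear functional
$$\lambda_s(F)=L_F^0(o_s)\,\dot t/\rho+\sum_{l=1}^dL_F^l(o_s)\,\dot v_l.$$
Wherever $\|\cdot\|_z$ is a norm, let $F^*$ satisfy $\langle F^*,F\rangle_z=\lambda_s(F)$ for all $F\in\mathcal F$. Move the coordinates $(x_i,v_i)$ of helper $i$ with velocity
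$$u_i(z,s;\zeta)=-m^{-1}D(z_i)R_{F^*}(z_i).\tag{14}$$
This field is smooth in $(z,s,\zeta)$ on its open domain. By (7), every $f$ of the form (6) satisfies
$$\frac d{ds}\Big\{f(o_s)+\sum_if(z_i)\Big\}=\lambda_s(F)-\langle F^*,F\rangle_z=0.$$
Hence $U(\zeta)$ and $H(\zeta)$ stay exactly constant during the motion.

*Existence of the motion.* Suppose $z\in\mathcal E$ and $|\zeta|_\infty\le M$. Consider configurations $z'$ in $\Omega$ with the same failure indicators as $z$ and with
$$|z_i'-z_i|\le m^{-1/2}\langle x_i\rangle^{-2}\quad\text{for all }i.\tag{15}$$
By (9),
$$\big|\|F\|_{z'}-\|F\|_z\big|^2\le Cm^{-2}\sum_i\langle x_i\rangle^{-2}\|F\|_z^2\le Cm^{-1}\|F\|_z^2.$$
For large $m$, therefore, (9) also holds with $\|F\|_{z'}$ in place of $\|F\|_z$. It follows that $\|F^*\|_{z'}\le C$ at $z'$, and (8) gives $|u_i(z',s;\zeta)|\le Cm^{-1}\langle x_i\rangle^{-7}$.

This speed is smaller than the radius in (15). The factors $\chi$ and $\chi_1$ prevent a helper from reaching the boundary of $\Omega$. The trajectory starting from $z$ thus exists for $0\le s\le1$ and satisfies (15) throughout.

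*Divergence for fixed $\zeta$.* At such a configuration $z'$, let $h=\operatorname{div}(DR_{F^*})$, computed with $F^*$ held fixed. Then
$$\operatorname{div}_zu=-\frac1m\sum_ih(z_i')-\frac1m\sum_{i}\sum_{l=0}^d\big\{D(z_i')R_{\partial_{il}F^*}(z_i')\big\}_l,\tag{16}$$
where $\partial_{il}$ differentiates in coordinate $l$ of helper $i$.

The cutoff functions give $\int_\Omega h=0$. By (8) and (9), $|\partial^jh|\le C_j\langle x\rangle^{-7}$, so $\|h\|_{\mathcal H}\le C$. Equations (13) and (15) then bound the first term of (16) by $C(\Xi/m+m^{-1/2})$.

For the second term, differentiate the equation defining $F^*$ to obtain
$$\langle\partial_{il}F^*,F\rangle_{z'}=-m^{-1}\partial_l\big(R_{F^*}^{\mathsf T}R_F\big)(z_i').$$
By (9), $\|\partial_{il}F^*\|_{z'}\le C\langle x_i\rangle^2/m$. The second term of (16) is therefore at most $Cm^{-2}\sum_i\langle x_i\rangle^{-5}\le C/m$ in modulus. Along the whole trajectory, uniformly over $|\zeta|_\infty\le M$,
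$$|\operatorname{div}_zu|\le\Lambda:=C(\Xi/m+m^{-1/2}).\tag{17}$$

*The estimated parameter.* The summary is evaluated at $\tilde\zeta=\tilde\zeta(z,s)$. By the implicit function theorem, this is a smooth function on the open set where the update succeeds. Consider the field
$$\tilde u(z,s)=u\{z,s;\tilde\zeta(z,s)\}.$$
The motion (14) with $\zeta$ fixed at its initial estimated value preserves $U(\zeta)$ and $H(\zeta)$. It therefore preserves the root of (1) and the entire summary. In particular, it is also a trajectory of $\tilde u$.

We claim that the dependence of $\tilde\zeta$ on $z$ adds nothing to the divergence. Write $\partial_z$ and $\partial_\zeta$ for Jacobian matrices. Throughout the domain of $u$,
$$\partial_sU+(\partial_zU)u=0,\qquad\partial_sH+(\partial_zH)u=0.$$
Differentiate the first identity in $\zeta$, and use $\partial_\zeta U=-H$ together with the second. The result is $(\partial_zU)(\partial_\zeta u)=0$. Equation (1) gives $\partial_z\tilde\zeta=(H_-+H)^{-1}\partial_zU$. Hence
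$$\operatorname{div}_z\tilde u-\operatorname{div}_zu=\operatorname{tr}\{(\partial_z\tilde\zeta)(\partial_\zeta u)\}=0,\tag{18}$$
as claimed.

*Change of variables.* Condition on which patients are helpers, on their failure indicators, and on all non-helper records. The remaining coordinates are uniform on a box. By uniqueness for ordinary differential equations, the time-one map of $\tilde u$ is injective on its domain.

Let $A\subset\mathcal B$, and write $\mathcal T(o',z)$ for the summary when the distinguished record is $o'$. The time-one map sends $\{z\in\mathcal E:\mathcal T(o_0,z)\in A\}$ into $\{z:\mathcal T(o_1,z)\in A\}$. By Liouville's formula, (17) and (18), its Jacobian determinant there is at least $e^{-\Lambda}$. Changing variables and removing the conditioning gives
$$Q_{o_1}(A)\ge E\big[e^{-\Lambda}\,1_{\mathcal E}\,1\{\mathcal T(o_0,z)\in A\}\big].$$
By (12), $E\Lambda\le Cm^{-1/2}$ and $\Pr(\Lambda>\varepsilon/2)\le Ce^{-c\varepsilon^2m}$. Thus, for all $o_0,o_1\in\mathcal C$,
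$$Q_{o_0}(A)\le e^{\varepsilon/2}Q_{o_1}(A)+Ce^{-c\varepsilon^2m},\qquad|Q_{o_0}(A)-Q_{o_1}(A)|\le Cm^{-1/2}.\tag{19}$$

### B.4 Comparison with a random patient

Let $Q_{\mathcal C}=\int Q_{o'}\,P(do'\mid\mathcal C)$. For $n$ independent records from $P$, put
$$\Gamma=\frac{\sum_{i=1}^n1\{O_i\in\mathcal C\}}{nP(\mathcal C)}.$$
The summary is symmetric in the records, so $Q_{\mathcal C}(A)=E[\Gamma\,1\{\mathcal T\in A\}]$. Since $nP(\mathcal C)\ge cm$, we have $E|\Gamma-1|\le Cm^{-1/2}$. Binomial tail bounds and the Cauchy–Schwarz inequality also give
$$E[\Gamma\,1\{\Gamma>e^{\varepsilon/2}\}]+\Pr(\Gamma<e^{-\varepsilon/2})\le Ce^{-c\varepsilon^2m}.$$
Hence $Q_{\mathcal C}$ and $Q$ satisfy the inequalities in (19), in both orders. Averaging (19) shows that $Q_o$ and $Q_{\mathcal C}$ do as well. Combining the two comparisons proves Theorem 1 for $A\subset\mathcal B$.

### B.5 Boundedness of the update

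Now impose Assumptions 1 and 2, and put $\vartheta=\tilde\zeta-\zeta_-$. By (1) and concavity,
$$N_0\|\vartheta\|^2\le\vartheta^{\mathsf T}U(\tilde\zeta)\le\vartheta^{\mathsf T}U(\zeta_-)\le\|\vartheta\|\,\|U(\zeta_-)\|_*,$$
where $\|\cdot\|_*$ is the dual norm.

Let $\Phi(t)$ be the sum of squares of the orthonormal Legendre polynomials on $[0,1]$ up to degree $p$. Then $\Phi\le(p+1)^2$ and $\int_0^1\Phi=p+1$. In particular, $|\vartheta|_\infty\le2p\|\vartheta\|$. The summary therefore lies in $\mathcal B$ whenever $\|U(\zeta_-)\|_*\le N_0/(2p)$.

One record's score at $\zeta_-$ has dual norm at most $C\{1+\Delta\Phi(Y)^{1/2}\}\le Cp$. By Assumption 1(b), its mean has norm at most $C$, and its expected squared norm is at most $Cp$. For large $C_1$, the fixed record and the means of the others together contribute at most $N_0/(4p)$. Applying (T4) to the centered remainder gives
$$\sup_oQ_o(\mathcal B^c)\le2e^{-cN_0/p^2}.\tag{20}$$
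The same bound holds for $Q$ by averaging. Since $N_0/p^2\ge C_1n/p\ge m(y)$, it can be absorbed into the error terms already obtained. This completes the proof of Theorem 1. ∎

## Appendix C. Proofs of Theorems 2–4

### C.1 A lower bound from one additive statistic

**Lemma 5.** *Suppose $\mathcal T$ determines $\sum_i\Delta_ik(Y_i)$ for a fixed function $k$ with $|k|\le C$ and $nE\{\Delta k(Y)^2\}\le C\bar m$. If $o$ is a failure at time $y$ and $|k(y)-E\{\Delta k(Y)\}|\ge c$, then $\|Q_o-Q\|_{\rm TV}\ge c'(1+\bar m)^{-1/2}$.*

*Proof.* Let $\varphi$ be the characteristic function of $\Delta k(Y)$, and take $u=c_3(1+\bar m)^{-1/2}$ with $c_3$ small. Since $|\varphi(u)|^2\ge1-u^2\operatorname{var}\{\Delta k(Y)\}$, we have $|\varphi(u)|^{n-1}\ge1/2$. Taylor's formula gives
$$|e^{\mathrm iuk(y)}-\varphi(u)|\ge cu-Cu^2\ge cu/2.$$
The characteristic functions of the sum under $Q_o$ and $Q$ differ in modulus by the product of these two quantities. That difference is at most $2\|Q_o-Q\|_{\rm TV}$. ∎

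### C.2 Proof of Theorem 2

For (a), note that each component of (3) replaces $1\{Y_i\ge t\}$ by $\nu([0,Y_i])$. Here $\nu$ is the probability measure with density proportional to either $K_t$ or $K_te^{\tilde g}$. On $\mathcal B$, Lemma 3 and Chebyshev's inequality give
$$|\hat S(t)-S(t)|\le C\sum_{i=1}^n\min\Big\{1,\ \frac{\rho(t)^2}{(Y_i-t)^2}\Big\}.$$
The right side does not involve $\tilde\zeta$. Times in $[0,1)$ contribute at most $Cn\rho(t)$ to its expectation. Since $t\le1/2$, the atom at 1 contributes at most $Cn\rho(t)^2\le Cn\rho(t)$. This proves (a).

For (b), the summary determines $\sum_i\Delta_iK_y(Y_i)$. This statistic is at least one under $Q_o$ and has mean at most $Cm(y)$ under $Q$. Markov's inequality gives the bound $1-Cm(y)$.

For the other bound, apply Lemma 5 with $\bar m=m(y)$. If $E\{\Delta K_y(Y)\}\le1/2$, take $k=K_y$. Otherwise $\rho(y)\ge c$, and we may take $k=1$, because $1-E\Delta\ge c_0$. ∎

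### C.3 Proof of Theorem 3

Suppose the attacker announces $L$ boxes with union $\mathcal U(\mathcal T)$. We may assume $EL<\infty$. Each box has $P$-probability at most $C_0\eta/n$. For each $o$, apply Theorem 1 with $\varepsilon=1$ to the set of summaries for which $o\in\mathcal U$. Integrating over $o$ gives
$$E\sum_{i=1}^n1\{O_i\in\mathcal U(\mathcal T)\}\le eC_0\eta\,EL+Cn\int_0^1e^{-cm(t)}dt.$$
The score is at most twice the number of patients in $\mathcal U$, minus $L$. Since $2eC_0\eta<1$,
$$\mathcal N_\eta\le Cn\int_0^1e^{-cm(t)}dt\le C(p^2/n)e^{-cn/p^2}.\tag{21}$$
The bound $\mathcal N_\eta\le n$ is immediate.

For the lower bound, put $t_*=\kappa^2\min(p^2/n^2,1)$, where $\kappa\le1/2$ will be small in terms of $\eta$. Take $C_\eta=\kappa^{-2}$. Then $nt_*\ge1$, and $m(t)\le2\kappa$ on $[0,t_*]$. Place $\lfloor nt_*/\eta\rfloor$ disjoint intervals $[t,t+\eta/n)$ in $[0,t_*]$.

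Let $b_0>0$ be a constant lower bound for $e^{\tilde\beta^{\mathsf T}X}$ on $\mathcal B$. The attacker announces a box for an interval if $\hat S_0$ decreases across it by more than $b_0/2$. The covariate center is the ratio of the decreases in $\hat S_1$ and $\hat S_0$. The failure indicator is one if $\hat S_*$ decreases by more than $1/2$, and zero otherwise.

Call an interval *accurate* if $\mathcal T\in\mathcal B$ and $|\hat S-S|\le c_4\eta$ at both endpoints. For small $c_4$, an accurate empty interval produces no announcement, and an accurate interval with one patient produces a correct box. By Theorem 2(a) and (20), an interval is inaccurate with probability at most $C\kappa/\eta+2e^{-cC_1}$.

The expected number $\lambda$ of patients in an interval lies between $c_0\eta$ and $1/6$. The probability of exactly one patient exceeds that of two or more by at least
$$\lambda(1-\lambda)-\lambda^2/2\ge c_0\eta/2.$$
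The expected score from the interval is therefore at least
$$c_0\eta/2-2\big(C\kappa/\eta+2e^{-cC_1}\big),$$
which exceeds $c_0\eta/4$ for small $\kappa$ and large $C_1$. Summing over the intervals gives an expected score of at least $c\kappa^2\min(p^2/n,n)$. ∎

### C.4 Proof of Theorem 4

For (a), repeat Appendix B with
$$\tau(x)=x/(\pi p),\qquad\rho=1/p,\qquad a=1,\qquad\omega=1.$$
The bounds (5), the inclusion $I_0\subset J$ and the bound $|J|\ge2p$ still hold. Keep the functions $\psi_\xi(x)$ of Lemma 1.

The functions $f_*$ and $f_\alpha$ in (6), and also $g$, are now even trigonometric polynomials in $x/p$. Let $q_\alpha$ range over the even trigonometric polynomials of degree at most $2p$, and $q_*$ over the odd ones. Then (7) holds.

In Step 2 of Lemma 4, the functions $|G_*|$ and $|G_\alpha|$ are even and $2\pi p$-periodic. Their global maxima are therefore attained in $[0,\pi p]$, every point of which is within distance 1 of $J$. This replaces Lemma 2. The rest of Sections B.1–B.4 is unchanged, with $m=n/p$. In Section B.5, the orthonormal cosine basis gives $\Phi\le2p+1$ and $\int_0^1\Phi=p+1$, so (20) holds as well. The first inequality in (21) then gives $\mathcal N_\eta\le Cne^{-cn/p}$.

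For (b), the sieve contains the constants. As in Section 2.3, the summary therefore determines $\sum_i\Delta_ik(Y_i)$ for every $k$ in the sieve. Let $\Phi(s,t)$ be the reproducing kernel of the sieve for the inner product $E\{\Delta f_1(Y)f_2(Y)\}$, which is nondegenerate by Assumption 1(a).

Choose $y$ to maximize $\Phi(y,y)$. Since $E\{\Delta\Phi(Y,Y)\}=p+1$, we have $\Phi(y,y)\ge p+1$. The function $k=\Phi(y,\cdot)/\Phi(y,y)$ satisfies
$$k(y)=1,\qquad|k|\le1,\qquad E\{\Delta k(Y)^2\}\le\frac1{p+1},\qquad|E\{\Delta k(Y)\}|\le\frac1{\sqrt2}.$$
Lemma 5 with $\bar m=n/p$ completes the proof. ∎
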